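# Unified Acceleration Requires a Clock: Exact Limits of Time-Invariant Gradient Methods for Convex and Strongly Convex Objective Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The unified accelerated gradient method of Kim and Yang has iteration-dependent coefficients. Its time-invariant limit, Nesterov's method for strongly convex functions, loses the unified guarantee. We ask whether another time-invariant method, possibly with unbounded memory and signed weights, could keep it. The answer is no, and in two exact senses gradient descent is the best time-invariant method. On strongly convex functions with condition number $\kappa$, the least possible worst-case sum of distances to the minimizer is $(\kappa+1)/2$ times the initial distance $R$. On $L$-smooth convex functions, the best asymptotic guarantee is $LR^2/(8k)$. We also determine the iteration complexity of time-invariant methods, up to absolute constants, jointly in the accuracy and the condition number. In particular, reducing the distance permanently by a constant factor takes $\Theta(\sqrt\kappa\log\kappa)$ iterations instead of $\Theta(\sqrt\kappa)$. In continuous time, no time-invariant differential kernel has a guarantee in terms of $R$ that is independent of $L$.

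## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, where $0\le\mu<L$, and let $x^*$ solve

$$\min_{x\in\mathbb R^d} f(x).$$

For a starting point $x_0$, write $R=\|x_0-x^*\|$ and $f^*=f(x^*)$. Put $q=\mu/L$ and $\kappa=1/q$.

**Unified acceleration.** Kim & Yang (2023, Theorem 4.2) proved that their *unified AGM* with stepsize $1/L$ satisfies

$$f(x_k)-f^*\le\frac{\mu}{2}\operatorname{csch}^2\left(\frac{\sqrt q}{2}k\right)R^2. \tag{1}$$

At $\mu=0$, the right-hand side is read as $2LR^2/k^2$. When $\mu>0$, the coefficients of the unified AGM converge to those of AGM-SC, Nesterov's constant-momentum method. Kim and Yang call AGM-SC the time-invariant *asymptotic limit* of their method. Its guarantee $LR^2(1-\sqrt q)^k$ becomes vacuous as $\mu\to0$.

**Time-invariant kernels.** The same paper represents general methods and their ODE models by a difference matrix $(h_{ij})$ and a *differential kernel* $H$:

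$$y_{i+1}=y_i-s\sum_{j=0}^{i}h_{ij}\nabla f(y_j),\qquad \dot X(t)=-\int_0^tH(t,\tau)\nabla f(X(\tau))\,d\tau. \tag{2}$$

Time invariance means that $h_{ij}$ depends only on $i-j$, or that $H(t,\tau)$ depends only on $t-\tau$. Equivalently, the method equals its own anti-transpose at every horizon. The kernel $e^{-2\sqrt\mu(t-\tau)}$ of AGM-SC is just one member of this infinite-dimensional family. This leads to our question:

> *Does unification need the iteration counter, or would a better choice of memory suffice?*

There is reason to hope that memory suffices, since infinite-memory stationary methods nearly attain full acceleration on quadratics with power-law spectra (Yarotsky, 2025). We show that piecewise quadratic functions defeat all of them.

### 1.1. Contributions

Our results place no restriction on the length, sign, or decay of the memory.

- No time-invariant differential kernel has a smoothness-free guarantee in terms of $R$, even after an arbitrarily long initial period (Theorem 3.1).
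- On convex functions, stable time-invariant methods cannot improve asymptotically on $LR^2/(8k)$. The constant is sharp (Theorem 4.1).
- On strongly convex functions, gradient descent with stepsize $2/(L+\mu)$ exactly minimizes the worst case of $\sum_k\|x_k-x^*\|/R$ among these methods (Theorem 5.1). Consequently, each of them misses (1) by a factor $\Omega(\kappa/\log^2\kappa)$.
- Even after tuning to a target accuracy $\epsilon LR^2$, the iteration complexity of time-invariant methods with the usual outputs is $\Theta(\log(1/\epsilon)/\sqrt{q+\epsilon})$ (Theorem 6.1).

### 1.2. Related Work

The closest result is due to Arjevani & Shamir (2016, Corollary 1). They exclude rates $O(k^{-\alpha})$ with $\alpha>1$ for stationary methods that store finitely many points. Their model allows several gradients per iteration. Their proof treats an intermediate state as a new initialization, so it needs the guarantee for all initial states. We use one gradient per iteration, allow infinite memory, assume the guarantee only from rest, and obtain the exact constant. Lessard & Seiler (2020) showed that gradient descent has the best asymptotic rate among finite-state time-invariant methods under a sector condition, which admits nonconvex functions. Mohammadi et al. (2021) established transient growth of order $\sqrt\kappa$ for standard momentum methods, using quadratics and unrestricted initial states. Corollary 5.2 gives a lower bound for all stable time-invariant methods started from rest.

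Several ingredients of our proofs have earlier sources. The fact that integral action forces overshoot is classical in control (Middleton, 1991). The Huber function is the hard instance of Drori & Teboulle (2014). Overshoot also underlies the obstructions to anytime acceleration found by Kornowski & Shamir (2024) for stepsize schedules and by Vernimmen & Glineur (2026) for the gradient norm. Reading stability as the omission of a slit by a transfer function is the gain-margin viewpoint (Wu et al., 2024). Allen-Zhu & Hazan (2016) removed the logarithmic loss of fixed regularization by varying the regularizer in time. Theorem 6.1 shows that time-invariant memory cannot remove this loss.

## 2. Preliminaries

We write $\mathcal F_{\mu,L}$ for the class of functions above, in all dimensions, and $t_+=\max\{t,0\}$.

### 2.1. Time-Invariant Methods

A *time-invariant method* is a pair of real sequences $(K_k)$ and $(C_k)$ with $K_0=C_0=0$. It generates queries $y_k$ and outputs $x_k$ by

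$$y_k=x_0-\sum_{j<k}K_{k-j}\nabla f(y_j),\qquad x_k=x_0-\sum_{j<k}C_{k-j}\nabla f(y_j). \tag{3}$$

The sequences may depend on $\mu$ and $L$, but not on $f$ or the dimension. The first equation is (2) with $h_{ij}=h_{i-j}$ and $K_k=s(h_0+\dots+h_{k-1})$. Examples include gradient descent, the heavy-ball method, AGM-SC, and the triple momentum method (Van Scoy et al., 2018), all started from rest.

The output is *standard* if $x_k=y_k$, or if $x_{k+1}=y_k-s\nabla f(y_k)$ for a fixed $s\in[0,1/L]$. The worst-case error of a method is

$$W_k=\sup\left\{\frac{f(x_k)-f^*}{LR^2}: f\in\mathcal F_{\mu,L},\ x_0\ne x^*\right\}.$$

A method is *stable* if $(\nabla f(y_k))_k$ is bounded for each $f\in\mathcal F_{\mu,L}$ and each $x_0$. When $x_k=y_k$, boundedness of $(W_k)$ implies stability. For that output, the stability hypothesis can therefore be dropped from every result below.

### 2.2. Superposition Identity

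For a sequence $(v_k)$, let $\hat v(\zeta)=\sum_{k\ge0}v_k\zeta^k$.

**Lemma 2.1.** *Fix $\lambda>0$, and let $(u_k)$ be the output of (3) on $\frac\lambda2x^2$ started at $1$. For $f(x)=\frac\lambda2\|x\|^2+\psi(x)$, put $w_k=\nabla\psi(y_k)$. Then, as formal power series,*

$$\hat x(\zeta)=\hat u(\zeta)x_0-\frac{1-(1-\zeta)\hat u(\zeta)}{\lambda}\,\hat w(\zeta). \tag{4}$$

Appendix A contains the short calculation. Taking $C=K$ gives the same identity for the queries.

We apply it when $\psi$ contains a *wall*, meaning a positive multiple of $\langle a,x\rangle_+^2$. We never need to know when the queries return to the wall. It is enough that the wall pushes at time zero and can never pull.

## 3. Time-Invariant ODE Models

The unified AGM ODE satisfies $f(X(t))-f^*\le\frac\mu2\operatorname{csch}^2(\sqrt\mu\,t/2)R^2$, whatever the value of $L$ (Kim & Yang, 2023, Theorem 4.1). No time-invariant kernel satisfies such a bound, even with a constant in place of the decaying factor.

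**Theorem 3.1.** *Let $H$ be locally integrable on $[0,\infty)$, and consider*

$$\dot X(t)=-\int_0^tH(t-\tau)\nabla f(X(\tau))\,d\tau,\qquad X(0)=x_0.$$

*For every $\mu\ge0$ and $T>0$, the ratio $(f(X(t))-f^*)/R^2$ is unbounded over $t\ge T$, $x_0\neq x^*$, and $f\in\bigcup_{L>\mu}\mathcal F_{\mu,L}$. Unless $H=0$ almost everywhere, so is $\|X(t)-x^*\|/R$.*

We prove this in Appendix B.

## 4. Time-Invariant Methods for Convex Functions

**Theorem 4.1.** *Let $\mu=0$. Every stable time-invariant method satisfies*

$$\limsup_{k\to\infty}\,kW_k\ge\frac18,$$

*even if only functions of one variable are considered. The constant $1/8$ is the best possible.*

The lower bound is proved in Appendix C. For sharpness, gradient descent with stepsize $h/L$, where $0<h<2$, satisfies

$$W_k\le\frac12\max\left\{\frac1{2kh+1},(1-h)^{2k}\right\}$$

by Kim (2024, Theorem 1.3). Its constant $1/(4h)$ tends to $1/8$ as $h\to2$.

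**Origin of the constant.** Informally, suppose that $LC_k$ tends to a limit $m$. On a long gentle slope, the error is about $LR^2/(4mk)$, which favors large $m$. However, a wall at the starting point throws the output about $(m-1)R$ past the minimizer. A gentle slope on that side gives an error of about $(m-1)^2LR^2/(4mk)$. The two bounds meet at $m=2$. In general the limit need not exist and the weights may change sign. The proof handles both difficulties by averaging over time scales.

## 5. Time-Invariant Methods for Strongly Convex Functions

Here $\mu>0$, and time-invariant methods can have an accelerated asymptotic rate. We show that their worst-case transient cancels the entire gain in total distance.

### 5.1. Exact Optimality of Gradient Descent

**Theorem 5.1.** *Every stable time-invariant method satisfies*

$$\sup_{f\in\mathcal F_{\mu,L},\ x_0\ne x^*}\ \frac1R\sum_{k=0}^\infty\|x_k-x^*\|\ \ge\ \frac{\kappa+1}{2}.$$

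*Gradient descent with stepsize $2/(L+\mu)$ attains equality.*

The proof, in Appendix D.1, uses two fixed functions of one variable. In comparison, (1) bounds the same quantity by $O(\sqrt\kappa\log\kappa)$ for the unified AGM.

### 5.2. Trade-Off Between Rate and Prefactor

**Corollary 5.2.** *Consider a stable time-invariant method on $\mathcal F_{\mu,L}$.*

1. *If it guarantees $\|x_k-x^*\|\le M\rho^kR$ for all $k\ge0$, where $0<\rho<1$, then $M\ge(\kappa+1)(1-\rho)/2$.*
2. *If $\kappa\ge2$ and it guarantees $\Gamma$ times the bound (1) for all $k\ge1$, then $\Gamma=\Omega(\kappa/\log^2\kappa)$.*

AGM-SC achieves $\Gamma=\kappa/2$, so unlimited memory can improve this factor only by logarithms. The triple momentum method has $\rho=1-1/\sqrt\kappa$ and $M=\sqrt\kappa$ (see Drori & Taylor, 2022, Section 1). Its prefactor is therefore within a factor two of the best time-invariant one.

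The first bound is also tight, up to an absolute constant, at intermediate rates.

**Proposition 5.3.** *Let $1\le b\le\sqrt\kappa$ and $x_{-1}=x_0$. The method*

$$y_k=x_k+\left(1-\frac1b\right)(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\frac1L\nabla f(y_k)$$

*satisfies*

$$\max\{\|x_k-x^*\|^2,\|y_k-x^*\|^2\}\le6b^2\left(1-\frac b{4\kappa}\right)^kR^2.$$

Appendices D.2 and D.3 prove these two statements.

## 6. Unified Complexity of Time-Invariant Methods

### 6.1. Matching Upper and Lower Bounds

We now allow the coefficients to depend on a target accuracy $\epsilon$. The method need not converge to a minimizer. Let $N(q,\epsilon)$ be the least $n$ for which some time-invariant method with a standard output has $W_k\le\epsilon$ for all $k\ge n$. Requiring accuracy at all later times follows Arjevani & Shamir (2016, Definition 3), and it suits methods that do not count iterations.

**Theorem 6.1.** *There is an absolute constant $\epsilon_0>0$ such that, uniformly for $0\le q\le1/16$ and $0<\epsilon\le\epsilon_0$,*

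$$N(q,\epsilon)=\Theta\left(\frac{\log(1/\epsilon)}{\sqrt{q+\epsilon}}\right).$$

The lower bound rests on the following estimate.

**Proposition 6.2.** *Let $4\le\kappa<\infty$ and $0<\delta\le1/4$. Suppose that the queries of a time-invariant method satisfy $\|y_k-x^*\|\le\delta R$ for all $k\ge n$, all $f\in\mathcal F_{\mu,L}$, and all $x_0$. Then*

$$n\ge\frac{\sqrt\kappa}{9}\log\frac{\sqrt\kappa}{192\,\delta}.$$

Both proofs are given in Appendix E.

### 6.2. Limit Cases

By (1), the unified AGM needs

$$O\left(\frac{\log(2+q/\epsilon)}{\sqrt{q+\epsilon}}\right)$$

iterations. At $\mu=0$, time invariance thus raises the complexity from $\epsilon^{-1/2}$ to $\epsilon^{-1/2}\log(1/\epsilon)$. When $\epsilon$ is comparable to $q$, it raises the complexity from $\sqrt\kappa$ to $\sqrt\kappa\log\kappa$. Once $\epsilon\le q^2$, the two orders agree. This is the regime in which the unified AGM can be replaced by its asymptotic limit at only a constant-factor cost.

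## 7. Concluding Remarks

Time-invariant memory cannot replace the iteration dependence of the unified AGM. A time-invariant method must treat the first gradient, which can be very large, exactly as it treats later ones. A wall turns this constraint into a long excursion away from the minimizer.

Our results concern guarantees in terms of the initial distance, as in (1). They do not cover other normalizations, best-iterate or time-varying outputs, or periodic and adaptive coefficients. We also leave open the leading constant in Theorem 6.1, its extension to arbitrary outputs in (3), and the complexity when accuracy is required at just one prescribed iteration.

## References

Achieser, N. I. *Theory of Approximation*. Ungar, 1956.

Allen-Zhu, Z. and Hazan, E. Optimal black-box reductions between optimization objectives. In *NeurIPS*, 2016.

Arjevani, Y. and Shamir, O. On the iteration complexity of oblivious first-order optimization algorithms. In *ICML*, 2016.

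Drori, Y. and Taylor, A. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68, 2022.

Drori, Y. and Teboulle, M. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145:451–482, 2014.

Ghadimi, E., Feyzmahdavian, H. R., and Johansson, M. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, 2015.

Kim, J. A proof of the exact convergence rate of gradient descent. arXiv:2412.04427, 2024.

Kim, J. and Yang, I. Unifying Nesterov's accelerated gradient methods for convex and strongly convex objective functions. In *ICML*, 2023.

Kornowski, G. and Shamir, O. Open problem: Anytime convergence rate of gradient descent. In *COLT*, 2024.

Lessard, L. and Seiler, P. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. In *American Control Conference*, 2020.

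Middleton, R. H. Trade-offs in linear control system design. *Automatica*, 27:281–292, 1991.

Mohammadi, H., Samuelson, S., and Jovanović, M. R. Transient growth of accelerated optimization algorithms. arXiv:2103.08017, 2021.

Van Scoy, B., Freeman, R. A., and Lynch, K. M. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2:49–54, 2018.

Vernimmen, P. and Glineur, F. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710, 2026.

Wu, W., Chen, J., Jovanović, M. R., and Georgiou, T. T. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.

Yarotsky, D. Corner gradient descent. arXiv:2504.12519, 2025.

## A. Proof of Lemma 2.1

Let $g_k=\nabla f(y_k)=\lambda y_k+w_k$. By (3),

$$\hat y=\frac{x_0}{1-\zeta}-\hat K\hat g,\qquad \hat x=\frac{x_0}{1-\zeta}-\hat C\hat g.$$

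Thus $(1+\lambda\hat K)\hat g=\lambda x_0/(1-\zeta)+\hat w$. Since $K_0=0$, the series $P=\hat C/(1+\lambda\hat K)$ is well defined, and

$$\hat x=\frac{1-\lambda P}{1-\zeta}x_0-P\hat w.$$

The case $\psi=0$, $x_0=1$ gives $\lambda P=1-(1-\zeta)\hat u$, which proves (4). ∎

Below, a formal identity is evaluated in the open unit disk only when all its series converge there. We also normalize $L=1$ when convenient, by replacing $(f,K,C)$ with $(f/L,LK,LC)$.

## B. Proof of Theorem 3.1

Increasing $\mu$ shrinks the class, so assume $\mu>0$. If $H=0$ almost everywhere, then $X\equiv x_0$ and the claim is immediate. Otherwise, strong convexity reduces the theorem to its statement about distances. Suppose that

$$\|X(t)-x^*\|\le DR\qquad(t\ge T) \tag{5}$$

holds on all instances. We show that $H=0$ almost everywhere.

**Linear response.** Let $K(t)=\int_0^tH$, and let $*$ denote convolution on $[0,\infty)$. The dynamics are equivalent to the Volterra equation $X=x_0-K*\nabla f(X)$, which has a unique global solution. Define

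$$p_\lambda=\sum_{j\ge0}(-\lambda)^jK^{*(j+1)}.$$

Since $|K^{*(j+1)}(t)|\le(\max_{[0,t]}|K|)^{j+1}t^j/j!$, the series converges locally uniformly in $(\lambda,t)\in\mathbb C\times[0,\infty)$. It is entire in $\lambda$, and

$$p_\lambda(0)=0,\qquad p_\mu-p_\lambda=(\lambda-\mu)\,p_\mu*p_\lambda. \tag{6}$$

The trajectory on $\frac\lambda2x^2$ started at $1$ is $u_\lambda=1-\lambda\pi_\lambda$, where $\pi_\lambda=1*p_\lambda$. By (5), $\pi_\lambda$ is bounded for $\lambda\ge\mu$.

Fix $s>0$, write $\mathcal Lv=\int_0^\infty e^{-st}v(t)\,dt$, and set $P_\lambda=s\mathcal L\pi_\lambda$. Convolving the second identity in (6) with $1*1$ and applying $\mathcal L$ gives

$$P_\lambda\big(1+(\lambda-\mu)P_\mu\big)=P_\mu\qquad(\lambda\ge\mu). \tag{7}$$

**Stiff walls.** Let $\lambda_i=\mu+1/i$. For each $N$, let $a\in\mathbb R^N$ be the unit vector in the direction of $(2^{-i})_{i=1}^N$, so that $a_i\ge2^{-i}$. Start at $a$ and take

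$$f_N(x)=\frac12\sum_{i=1}^N\lambda_ix_i^2+\frac N2\langle a,x\rangle_+^2.$$

The function $w_N=N\langle a,X\rangle_+$ is nonnegative and bounded, and $X_i=a_i(u_{\lambda_i}-p_{\lambda_i}*w_N)$. Hence (5) implies

$$|(p_{\lambda_i}*w_N)(t)|\le D(1+2^i)\qquad(t\ge T,\ i\le N). \tag{8}$$

We claim that $\mathcal Lw_N\to\infty$. Given $\varepsilon>0$, choose $\eta\in(0,1]$ such that $u_\lambda\ge3/4$ and $|p_\lambda|\le\varepsilon$ on $[0,\eta]$ for all $\lambda\in[\mu,\mu+1]$. If $\int_0^\eta w_N\le1/(4\varepsilon)$, then $\langle a,X\rangle\ge1/2$ on $[0,\eta]$. Therefore

$$\int_0^\eta w_N\ge\min\left\{\frac1{4\varepsilon},\frac{N\eta}2\right\}.$$

Since $\mathcal Lw_N\ge e^{-s}\int_0^\eta w_N$ and $\varepsilon$ is arbitrary, the claim follows.

**Passing to the limit.** Consider the entire functions

$$\Phi_N(\lambda)=\frac1{\mathcal Lw_N}\int_0^Te^{-st}(p_\lambda*w_N)(t)\,dt.$$

Because $w_N\ge0$, we have $|\Phi_N(\lambda)|\le\int_0^T|p_\lambda|$. By Montel's theorem, a subsequence converges to an entire function $\Phi$.

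The identity $1*(p_{\lambda_i}*w_N)=\pi_{\lambda_i}*w_N$ gives $\mathcal L(p_{\lambda_i}*w_N)=P_{\lambda_i}\mathcal Lw_N$. By (8), the contribution of $[T,\infty)$ to the left side is bounded independently of $N$. Thus $\Phi(\lambda_i)=P_{\lambda_i}$ for every $i$. By (7) and the identity theorem,

$$\Phi(\lambda)\big(1+(\lambda-\mu)P_\mu\big)=P_\mu\qquad(\lambda\in\mathbb C).$$

If $P_\mu\ne0$, the choice $\lambda=\mu-1/P_\mu$ gives a contradiction. Hence $P_\mu=0$ for every $s>0$. Uniqueness of Laplace transforms gives $\pi_\mu=0$, so $p_\mu=0$ and $K=p_\mu+\mu K*p_\mu=0$. ∎

## C. Proof of Theorem 4.1

Normalize $L=1$. Suppose that $c>0$ and that $f(x_k)-f^*\le cR^2/k$ for all $k\ge k_0\ge1$ and all one-dimensional instances. We prove that $c\ge1/8$. Every run starts at $x_0=1$.

### C.1. Convergence of the Generating Functions

On $\frac\lambda2x^2$ with $0<\lambda\le1$, the queries are bounded by stability and satisfy

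$$(1+\lambda\hat K)(1-\zeta)\hat y=1.$$

Thus $\hat K$ extends meromorphically to the unit disk and omits $(-\infty,-1]$. Near a pole it would take every value of sufficiently large modulus, so it has no poles.

For $\lambda=1$, the output is bounded and $\hat C=(1+\hat K)(1-(1-\zeta)\hat x)$. Hence $\hat C$ converges in the disk. By stability and (3), so does $\hat x$ on every instance. For real $n>0$, define the continuous function

$$m(n)=\frac1n\hat C(e^{-1/n}).$$

### C.2. Two Families of Objective Functions

For $0\le\gamma\le1/2$, let

$$f_\gamma(x)=\frac12x_+^2-\gamma x,\qquad \tilde f_\gamma(x)=\int_0^x\min\{t_+,\gamma\}\,dt.$$

Denote the respective outputs by $x_k^\gamma$ and $\tilde x_k^\gamma$. The gradients in the first run have the form $w_k^\gamma-\gamma$, with $w_k^\gamma\ge0$ and $w_0^\gamma=1$. Those in the second run are numbers $\tilde g_k^\gamma\in[0,\gamma]$. For fixed $k$, all these quantities are continuous in $\gamma$, by induction in (3).

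Both functions have a minimizer within distance $1$ of $x_0$. Their objective gaps at $x$ are at least $-\gamma x$ and $\gamma x-\gamma^2/2$, respectively. For $\gamma>0$ and $k\ge k_0$, it follows that

$$-x_k^\gamma\le\frac c{\gamma k},\qquad \tilde x_k^\gamma\le\frac\gamma2+\frac c{\gamma k}. \tag{9}$$

For $\gamma=0$, we have $x_k^0\le\sqrt{2c/k}$ when $k\ge k_0$. Thus $a_k:=1-x_k^0$ satisfies

$$\hat a=\hat C\hat w^0,\qquad a_k\ge\tfrac12\ \text{ for all large }k. \tag{10}$$

In particular, $m(n)>0$ for large $n$. Put $G=\sum_kw_k^0\in[1,\infty]$.

For an integer $N\ge1$, define

$$\varphi(t)=e^{-t}(1-e^{-t})^N=\sum_{l=1}^{N+1}\beta_le^{-lt},\qquad I_j=\int_0^\infty t^j\varphi(t)\,dt\quad(j=-1,0,1),$$

$$\psi_n(\tau)=\frac1n\sum_kC_k\,\varphi\left(\tau+\frac kn\right)=\sum_l\frac{\beta_l}{l}\,m(n/l)\,e^{-l\tau}.$$

Fix $\theta>0$ and set $\gamma=\theta/n$. Multiply (9) by $\varphi(k/n)/n$, sum over $k$, and substitute (3). The terms with $k<k_0$ contribute $O(1/n)$. As $n\to\infty$, convergence of Riemann sums gives

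$$\sum_j(w_j^\gamma-\gamma)\,\psi_n(j/n)\le I_0+\frac c\theta I_{-1}+o(1), \tag{11}$$

$$\sum_j\tilde g_j^\gamma\,\psi_n(j/n)\ge I_0-\frac c\theta I_{-1}-o(1). \tag{12}$$

### C.3. The Total Force of the Wall is Finite

Take $N=1$. For large $n$ and all $\tau\ge0$,

$$\left(m(n)-\tfrac12m(n/2)\right)e^{-\tau}\le\psi_n(\tau)\le m(n)e^{-\tau}.$$

Also, $\gamma\sum_je^{-j/n}\le2\theta$. The left side of (12) is therefore at most $2\theta m(n)$. Choosing $\theta$ large shows that

$$\liminf_{n\to\infty}m(n)>0. \tag{13}$$

Next take $\theta=1/8$, and let $\Omega_n=\sum_jw_j^\gamma e^{-j/n}\ge1$. By (11), there is a constant $D>0$ such that, for large $n$,

$$\Omega_n\left(m(n)-\tfrac12m(n/2)\right)-\tfrac14m(n)\le D.$$

Since $\Omega_n\ge1$ and $m(n)>0$, this implies

$$m(n)\le\frac23m(n/2)+\frac{4D}{3\Omega_n}.$$

Thus $m$ is bounded on $[1,\infty)$. Continuity in $\gamma$ and Fatou's lemma give $\liminf_n\Omega_n\ge G$. If $G$ were infinite, the recursion would force $m(n)\to0$, contrary to (13). Hence $G<\infty$.

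### C.4. Positivity at Large Time Scales

Now fix any $N\ge1$. We show that $\psi_n\ge0$ on $[0,\infty)$ for all large $n$.

Since $m$ is bounded at infinity and $\hat w^0(e^{-l/n})\to G$, equation (10) gives

$$\frac1n\hat a(e^{-l/n})=\frac Gl\,m(n/l)+o(1).$$

Multiply by $\beta_le^{-l\tau}$ and sum over $l$. With errors uniform in $\tau\ge0$,

$$\begin{aligned}
G\psi_n(\tau)&=\frac1n\sum_ka_k\,\varphi(\tau+k/n)+o(1)e^{-\tau}\\
&\ge\frac1{2n}\sum_k\varphi(\tau+k/n)-o(1)e^{-\tau}\\
&=\frac12\int_\tau^\infty\varphi(t)\,dt-o(1)e^{-\tau}.
\end{aligned}$$

The inequality uses (10) and $0\le\varphi(t)\le e^{-t}$. The last step sums finitely many geometric series. Positivity now follows from

$$\int_\tau^\infty\varphi(t)\,dt=\frac{1-(1-e^{-\tau})^{N+1}}{N+1}\ge\frac{e^{-\tau}}{N+1}.$$

### C.5. Averaging over Time Scales

By positivity, we may discard all $w_j^\gamma$ with $j\ge1$ in (11), and replace each $\tilde g_j^\gamma$ by $\gamma$ in (12). We obtain

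$$\sum_l\beta_l\left(\frac1l-\frac\theta{l^2}\right)m(n/l)\le I_0+\frac c\theta I_{-1}+o(1),$$

$$\theta\sum_l\frac{\beta_l}{l^2}\,m(n/l)\ge I_0-\frac c\theta I_{-1}-o(1).$$

Choose $T_i\to\infty$ such that $\frac1{\log T_i}\int_1^{T_i}m(n)\frac{dn}n$ converges. Its limit $\bar m$ is positive by (13). Since $m$ is bounded at infinity, the corresponding averages of $m(n/l)$ have the same limit for each $l$.

Average both inequalities, and use $\sum_l\beta_l/l=I_0$ and $\sum_l\beta_l/l^2=I_1$. This gives

$$\max\{1,\bar m-1\}\,I_0\le\theta\bar mI_1+\frac c\theta I_{-1}.$$

Minimizing over $\theta>0$ yields

$$c\ge\frac{\max\{1,\bar m-1\}^2}{4\bar m}\cdot\frac{I_0^2}{I_1I_{-1}}\ge\frac18\cdot\frac{I_0^2}{I_1I_{-1}}.$$

It remains to let $N\to\infty$. The function $\varphi/I_0=(N+1)\varphi$ is the density of the maximum of $N+1$ independent standard exponential variables. Hence $I_1/I_0=\sum_{j=1}^{N+1}1/j\sim\log N$. For $0<\eta<1$, split the integral defining $I_{-1}$ at $(1-\eta)\log N$ and use $1-e^{-t}\le t$ to get

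$$\frac{I_{-1}}{I_0}\le\frac1{(1-\eta)\log N}+(N+1)(1-N^{\eta-1})^{N-1}.$$

The last term is $o(1/\log N)$. Since $\eta$ is arbitrary, $\limsup_NI_1I_{-1}/I_0^2\le1$, and so $c\ge1/8$. ∎

## D. Proofs for Strongly Convex Functions

### D.1. Proof of Theorem 5.1

Let $S$ be the supremum in the statement, and assume it is finite. Starting at $1$, let $(u_k)$ and $(v_k)$ be the outputs on

$$\frac\mu2x^2\qquad\text{and}\qquad\frac\mu2x^2+\frac{L-\mu}2x_+^2,$$

respectively. The queries $(y_k)$ of the second run are bounded by stability, and $y_0=1$. For $r<1$ sufficiently close to $1$, Lemma 2.1 gives

$$\hat u(r)-\hat v(r)=(\kappa-1)\big(1-(1-r)\hat u(r)\big)\sum_kr^k(y_k)_+\ge(\kappa-1)\big(1-(1-r)S\big).$$

Since $u_0=v_0=1$, the left side is at most $2(S-1)$. Letting $r\to1$ proves $S\ge(\kappa+1)/2$.

Gradient descent with stepsize $2/(L+\mu)$ contracts the distance to $x^*$ by the factor $(\kappa-1)/(\kappa+1)$ at each step. The corresponding geometric series sums to $(\kappa+1)/2$. ∎

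### D.2. Proof of Corollary 5.2

In the first case, $S\le M/(1-\rho)$. In the second, strong convexity gives $\|x_k-x^*\|\le\sqrt\Gamma\operatorname{csch}(k/(2\sqrt\kappa))R$. Comparing the sum with an integral yields

$$\frac{\kappa-1}2\le\sqrt\Gamma\sum_{k\ge1}\operatorname{csch}\frac k{2\sqrt\kappa}\le2\sqrt{\Gamma\kappa}\left(1+\log\coth\frac1{4\sqrt\kappa}\right).$$

The expression in parentheses is $O(\log\kappa)$ for $\kappa\ge2$. ∎

### D.3. Proof of Proposition 5.3

We combine two standard energy estimates for constant momentum (compare Ghadimi et al., 2015). Normalize $L=1$, $x^*=0$, and $f^*=0$. Put

$$\beta=1-1/b,\qquad d_k=x_k-x_{k-1},\qquad z_k=x_k+(b-1)d_k.$$

Smoothness and convexity imply, for every $v$,

$$f(x_{k+1})\le f(v)+\tfrac12\|y_k-v\|^2-\tfrac12\|x_{k+1}-v\|^2.$$

Add the cases $v=x_k$ and $v=\beta x_k$. Here $f(\beta x_k)\le\beta f(x_k)$, while $y_k-\beta x_k=z_k/b$ and $x_{k+1}-\beta x_k=z_{k+1}/b$. For

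$$\mathcal E_k=2f(x_k)+\tfrac12\|d_k\|^2+\frac{\|z_k\|^2}{2b^2},$$

we obtain, using $1-\beta^2\ge1/b$,

$$\mathcal E_{k+1}\le\mathcal E_k-\frac1b\left(f(x_k)+\tfrac12\|d_k\|^2\right).$$

Strong convexity gives $\|z_k\|^2/(2b^2)\le2\kappa f(x_k)/b^2+\|d_k\|^2$. Since $b^2\le\kappa$, it follows that

$$\mathcal E_k\le\frac{4\kappa}{b^2}\left(f(x_k)+\tfrac12\|d_k\|^2\right).$$

Therefore $\mathcal E_k\le(1-b/(4\kappa))^k\mathcal E_0$, and $\mathcal E_0\le3R^2/2$.

Both $\|z_k\|^2$ and $\|x_k\|^2\le2\|z_k\|^2+2b^2\|d_k\|^2$ are at most $4b^2\mathcal E_k$. The same bound holds for $y_k=\beta x_k+z_k/b$ by convexity. ∎

## E. Proofs for the Unified Complexity

### E.1. Proof of Proposition 6.2

We use two classical facts.

- **Carathéodory's inequality.** If $P$ is holomorphic in the unit disk, $\operatorname{Re}P>0$, and $P(0)=1$, then its Taylor coefficients have modulus at most $2$.
- **Chebyshev's formula** (see Achieser, 1956, Chapter II). For $\sigma>1$, the best uniform approximation of $1/(\sigma-\tau)$ on $[-1,1]$ by a polynomial of degree at most $n$ has error $e^{-n\operatorname{arccosh}\sigma}/(\sigma^2-1)$. This error is attained with alternating signs at $n+2$ points.

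Normalize $L=1$, so that $\mu=q\le1/4$, and set $\Lambda=n\sqrt q$. Since $\delta<1$, we have $n\ge1$. By hypothesis, all query sequences below are bounded.

**Bounding the initial transient.** Let $(u_k)$ be the queries on $\frac q2x^2$ started at $1$, and put $B=(1-\zeta)\hat u$. By (4), the queries on $\frac t2x^2$ started at $1$, where $q<t\le1$, satisfy

$$\big(t-(t-q)B\big)\hat y=\frac{qB}{1-\zeta}.$$

Thus $B$ never equals $t/(t-q)$ in the unit disk, so it omits $[1/(1-q),\infty)$.

Consequently, $(1-(1-q)B)/q$ equals $1$ at the origin and omits $(-\infty,0]$. Its principal square root satisfies the hypotheses of Carathéodory's inequality. Squaring shows that the $k$th coefficient of $(1-(1-q)B)/q$ has modulus at most $4k$ for $k\ge1$. Hence

$$|u_k-u_{k-1}|\le\frac{4qk}{1-q},\qquad\text{and so}\qquad |u_k|\le1+3\Lambda^2\quad(k<n).$$

Set $T=4n(1+3\Lambda^2)$ and $r=1-1/T$. Splitting $\hat u(r)$ at index $n$ gives $|B(r)|\le1/4+\delta\le1/2$. Therefore

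$$\Psi:=\frac{qB(r)}{1-B(r)}\in[-q/3,\ q].$$

**Choosing the wall.** Let $E$ be the best uniform error in approximating $1/(t+\Psi)$ on $[q,1/2]$ by polynomials of degree at most $n$. This interval has half-length $\ell\ge1/8$. With $\sigma=1+(q+\Psi)/\ell\in(1,1+16q]$, Chebyshev's formula gives

$$E=\frac{e^{-n\operatorname{arccosh}\sigma}}{(q+\Psi)(\sigma+1)}\ge\frac{e^{-6\Lambda}}{12q}, \tag{14}$$

where we used $\operatorname{arccosh}\sigma\le\sqrt{2(\sigma-1)}$ and $\sigma\le5$.

Let $t_0<\dots<t_{n+1}$ be alternation points, and put $A=\operatorname{diag}(t_0,\dots,t_{n+1})$. Choose a unit vector $a$ with $a_i^2$ proportional to $\prod_{j\ne i}|t_i-t_j|^{-1}$. The functional $p\mapsto\sum_i(-1)^ia_i^2p(t_i)$ is a multiple of a divided difference of order $n+1$, so it annihilates polynomials of degree at most $n$. For every such polynomial $p$, alternation therefore gives

$$\left|\sum_i(-1)^ia_i^2\left(\frac1{t_i+\Psi}-p(t_i)\right)\right|=E.$$

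By Cauchy–Schwarz,

$$\operatorname{dist}\big((A+\Psi I)^{-1}a,\ \mathcal V\big)\ge E,\qquad \mathcal V=\operatorname{span}\{a,Aa,\dots,A^na\}. \tag{15}$$

**Comparing two runs.** Starting at $a$, let $(\tilde y_k)$ and $(y_k)$ be the queries on

$$\tfrac12\langle x,Ax\rangle\qquad\text{and}\qquad\tfrac12\langle x,Ax\rangle+\tfrac14\langle a,x\rangle_+^2,$$

respectively. Both functions belong to $\mathcal F_{q,1}$ and have minimizer $0$. Put $\Delta_k=\tilde y_k-y_k$ and $w_k=\frac12\langle a,y_k\rangle_+$. Subtracting the two instances of (4), with $\lambda=q$, gives

$$\hat\Delta=-\frac{1-B}{q}\big((A-qI)\hat\Delta-\hat w\,a\big).$$

At $\zeta=r$, this becomes

$$\hat\Delta(r)=\hat w(r)(A+\Psi I)^{-1}a,\qquad \hat w(r)\ge w_0=\tfrac12.$$

By induction, both $k$th queries lie in $\operatorname{span}\{a,\dots,A^ka\}$. Thus $\Delta_k\in\mathcal V$ for $k<n$, while $\|\Delta_k\|\le2\delta$ for $k\ge n$. Together with (15), this gives

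$$\frac E2\le\operatorname{dist}\big(\hat\Delta(r),\mathcal V\big)\le2\delta T.$$

Substituting (14) and the value of $T$, we obtain

$$1\le192\,\delta\sqrt q\,\Lambda(1+3\Lambda^2)e^{6\Lambda}\le192\,\delta\sqrt q\,e^{9\Lambda}.$$

Taking logarithms proves the proposition. ∎

### E.2. Proof of Theorem 6.1

**Lower bound.** Take $\epsilon_0=768^{-4}$, and suppose that $W_k\le\epsilon$ for all $k\ge n$. Restrict the method to $\mathcal F_{\mu',L/2}$, where $\mu'=\mu+128\epsilon L$. This class has condition number

$$\kappa'=\frac1{2q+256\epsilon}\ge4.$$

Strong convexity gives $\|x_k-x^*\|\le2\sqrt{\epsilon\kappa'}R$ for $k\ge n$. On this class, a gradient step with $0\le s\le1/L$ satisfies

$$\|y-s\nabla f(y)-x^*\|\ge\tfrac12\|y-x^*\|.$$

For either standard output, Proposition 6.2 therefore applies with $\delta=4\sqrt{\epsilon\kappa'}\le1/4$. It gives

$$n\ge\frac{\sqrt{\kappa'}}9\log\frac1{768\sqrt\epsilon}\ge\frac{\log(1/\epsilon)}{576\sqrt{q+\epsilon}}.$$

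**Upper bound.** Normalize $L=1$, and define

$$f_\epsilon(x)=f(x)+\frac\epsilon2\|x-x_0\|^2,\qquad\kappa_\epsilon=\frac{1+\epsilon}{q+\epsilon}\le\frac2\epsilon.$$

Apply the method of Proposition 5.3 to $f_\epsilon$ with $b=\sqrt{\kappa_\epsilon}$, and output its queries. The displacements from $x_0$ obey a constant-coefficient linear recursion with zero initial state and input $\nabla f(y_k)$. This is therefore a time-invariant method for $f$.

The minimizer $x_\epsilon$ of $f_\epsilon$ satisfies $\|x_\epsilon-x_0\|\le R$, since $f_\epsilon(x_\epsilon)\le f_\epsilon(x^*)$. By smoothness and Proposition 5.3,

$$f(y_k)-f^*\le f_\epsilon(y_k)-f_\epsilon(x_\epsilon)+\frac\epsilon2R^2\le\left(\frac{12}\epsilon e^{-k/(4\sqrt{\kappa_\epsilon})}+\frac\epsilon2\right)R^2.$$

The right side is at most $\epsilon R^2$ for all $k\ge4\sqrt{\kappa_\epsilon}\log(24/\epsilon^2)$. This threshold is $O(\log(1/\epsilon)/\sqrt{q+\epsilon})$. ∎
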